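# HOW A RANDOM OBSERVATION PROCESS DIVIDES ITS OBSERVATIONS AMONG SEVERAL ROOTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Suppose that an experiment at a level $x\in[0,1)$ gives a response with distribution $F_x$, mean $M(x)$ and variance $\sigma^2(x)$, and that the levels are chosen sequentially. If $M(x)=a$ has a single simple root $\theta$, refinements of the method of Robbins and Monro [10] estimate it with asymptotic variance $\sigma^2(\theta)/\{nM'(\theta)^2\}$; see Lai and Robbins [7] and Polyak and Juditsky [9]. Yu, Banerjee and Ritov [13] recently obtained an efficient estimate from sequential tests followed by a straight line fit. All these procedures seek one crossing.

If there are simple roots $\theta_1,\dots,\theta_p$ and a fraction $\pi_i$ of the observations is spent on $\theta_i$, the corresponding variances have their least sum, $\Gamma/n$, under the allocation of Neyman [8]:

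$$\pi_i\propto\frac{\sigma(\theta_i)}{|M'(\theta_i)|},\qquad \Gamma=\Big(\sum_{i=1}^p\frac{\sigma(\theta_i)}{|M'(\theta_i)|}\Big)^2. \tag{1}$$

Yamazoe [12] introduced a process which allows several roots. Each level is drawn from a density proportional to $h(N)\exp(-N|\bar Y-a|^b)$. Here $\bar Y$ is a mean of $N$ responses in a dyadic interval, and an interval of length $2^{-m}$ comes into use when it holds $N=k_m$ observations. His Theorem 2 shows that this density concentrates on the set of roots. It does not say whether all the roots are found, or what share of the observations each receives.

We show that the answer is governed by the sequence

$$\tau_m=\frac{2^{m+1}k_{m+1}-2^mk_m}{h(k_m)}. \tag{2}$$

Assume Yamazoe's conditions, with the roots in $(0,1)$. If $\sum\tau_m<\infty$, the levels converge to one randomly selected root. If $\sum\tau_m=\infty$, they are dense (Theorem 1). In the second case suppose that the roots are simple, that $k_{m+1}/k_m$ has a limit less than $2^b$, and that $\tau_m$ satisfies the regularity conditions (9) and (10). Then, with probability one, the following alternatives hold (Theorem 2).

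- If $\tau_m\to0$, the share of one random root tends to one.
- If $\tau_m$ has a finite positive limit and $p\ge2$, every root keeps a positive share, but no share converges.
- If $\tau_m\to\infty$, the shares converge to numbers proportional to $1/|M'(\theta_i)|$.

For constant variance the last limit is exactly (1), although the process estimates neither the slopes nor the number of roots. For continuous positive variance and bounded fourth moments, studentizing $\bar Y$ again gives (1). Under second order smoothness of $M$, a fourth moment bound and one more condition on $k_m$, we then estimate $p$ and all the roots with total asymptotic variance $\Gamma/n$ (Theorem 3). For normal errors no sequential design does better in the local minimax sense (Theorem 4). In Yamazoe's own example, where $h(N)=N^c$, the process locks onto one root exactly when $c\ge2-2/b$. For all his other values of $c$, the efficiency result applies when $3<b\le7/2$.

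The closest probabilistic work concerns urns with feedback. The criterion for monopoly in such urns rests on Rubin's exponential embedding (Davis [1], Khanin and Khanin [6]), and our construction is a spatial form of that device. Gottfried and Grosskinsky [3] describe four regimes for these urns: strong monopoly, weak monopoly, random limiting shares and deterministic shares. Their results do not apply here, since the attraction of a root depends on a growing tree of noisy averages and not on one count. The conclusions also differ, since our critical case has no limit at all.

The weights $1/|M'(\theta_i)|$ are those which Laplace's method gives for $\exp(-N|M(x)-a|^b)$ with $N$ independent of $x$; compare Hwang [5]. In the process $N$ depends on $x$ and is itself reinforced, and this prediction is correct in only one of the four regimes.

## 2. Notations and formulation

We subtract $a$ from the responses, so that $a=0$, and assume that $F_x$ is measurable in $x$. A *cell* of order $m$ is an interval $[(i-1)2^{-m},i2^{-m})\subset[0,1)$, and $C_m(x)$ is the one containing $x$. Fix $b>2$, integers $1=k_0<k_1<\cdots$ and a positive function $h$. Put

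$$h_m=h(k_m),\quad \lambda_m=k_m^{1/b},\quad s_m=2^mk_m,\quad \tau_m=\frac{s_{m+1}-s_m}{h_m},\quad t_m=\sum_{j<m}\tau_j .$$

A cell $C$ of order $m$ is *full* once it contains $k_m$ of the levels. Let $\bar Y_C$ be the mean response at the first $k_m$ of them, and give $C$ the weight

$$w_C=h_m\exp\{-k_m|\bar Y_C/v_C|^b\}. \tag{3}$$

The process starts from a fixed $X_1=x_1$. After $n$ observations let $\alpha_n(x)$ be the weight of the smallest full cell containing $x$, and let $\beta_n$ be the distribution with density proportional to $\alpha_n$. Then $X_{n+1}$ is drawn from $\beta_n$, and $Y_{n+1}$ from $F_{X_{n+1}}$. We write $\nu_n$ for the empirical distribution of $X_1,\dots,X_n$.

The *original process* of [12] has $v_C=1$, and for it we put $v(x)=1$. The *studentized process* has $v_C^2=k_m^{-1}\{1+\sum(Y_j-\bar Y_C)^2\}$, the sum being over the same $k_m$ responses, and for it we put $v(x)=\sigma(x)$. The two are treated together.

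The following conditions, from Theorem 2 of [12], are assumed throughout:

$$\sum_m2^mk_m^{2/b-1}<\infty,\qquad \sup_m k_m2^{-bm}<\infty, \tag{4}$$

$$2^{-m}h_m\to\infty,\qquad \sup_N h(N)e^{-\epsilon N}<\infty\quad\text{for every }\epsilon>0, \tag{5}$$

(6) $\sigma^2(x)\le V<\infty$, and $M$ has roots $0<\theta_1<\dots<\theta_p<1$, $p\ge1$. It has constant sign on each complementary interval, is bounded away from zero outside every neighbourhood of the set of roots, and is $O(|x-\theta_i|)$ near $\theta_i$.

Condition (4) implies that $b>3$ and that $k_m\ge2^m$ for large $m$. For the studentized process we always assume in addition:

(7) $M$ and $\sigma$ are uniformly continuous, $\inf\sigma>0$, and the fourth central moments of $F_x$ are bounded.

The next three conditions are used only where they are mentioned:

$$M_i'=M'(\theta_i)\text{ exists and is not zero},\qquad i=1,\dots,p, \tag{8}$$

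$$k_{m+1}/k_m\to\kappa<2^b,\qquad \tau_{m+1}/\tau_m\to\rho\in(0,\infty), \tag{9}$$

$$\sum\tau_m=\infty,\qquad \tau_m\to\tau\in[0,\infty],\qquad \max_{j\le m}\tau_j=O(1+\tau_m). \tag{10}$$

The last part of (10) is automatic if $\tau<\infty$ or if $\tau_m$ is eventually increasing. Under (9) we have $\kappa\ge2$ and $h_{m+1}/h_m\to2\kappa/\rho$, and this limit is at least $2$ by (5).

Let $\mu_i=|M_i'|/v(\theta_i)$, and let $d(x)$ be the distance from $x$ to the nearest root. Let $U_1,\dots,U_p$ be any fixed partition of $[0,1)$ into intervals with $\theta_i$ interior to $U_i$.

We shall construct all the weights in advance. Take a Poisson process of unit intensity on $[0,1)\times(0,\infty)$, add the point $(x_1,0)$, and mark each point $(x,s)$ independently with a response from $F_x$. For a cell $C$ of order $m$, let $S_C$ be the height of the $k_m$th lowest point over $C$. Compute $\bar Y_C$, $v_C$ and $w_C$ from the marks of the $k_m$ lowest points. Write $S_m(x)$ and $w_m(x)$ for the values at $C=C_m(x)$. Since $k_m$ increases strictly, $0=S_0(x)<S_1(x)<\cdots$. Define

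$$T_m(x)=\sum_{j<m}\frac{S_{j+1}(x)-S_j(x)}{w_j(x)},\qquad \zeta=\lim_{m\to\infty}\min_xT_m(x). \tag{11}$$

On a cell $C$ of order $m$, the function $T_m$ has a constant value $T_C$. For $T_m(x)\le t<T_{m+1}(x)$ put

$$\alpha(t,x)=w_m(x),\qquad \Lambda(t,x)=\int_0^t\alpha(t',x)\,dt'=S_m(x)+\{t-T_m(x)\}w_m(x). \tag{12}$$

A point $(x,s)$ is *collected* at the time $t$ when $\Lambda(t,x)=s$. Let $n(t)$ be the number collected by time $t$.

A *ray* is a sequence $C_0\supset C_1\supset\cdots$ of cells of orders $0,1,\dots$. The rays form a compact space, and each shrinks to a point of $[0,1]$. Those shrinking to $\theta_i$ are $\theta_i+$ and $\theta_i-$, whose cells contain the points immediately to the right and to the left of $\theta_i$. They coincide unless $\theta_i$ is a dyadic rational. Functions such as $T_m$ are defined on rays through their cells.

## 3. Lemmas

**LEMMA 1.** *The abscissas and marks of the points collected before $\zeta$, in order of collection, have the law of $(X_n,Y_n)_{n\ge1}$. If $\zeta=\infty$ almost surely and $f\ge0$ is bounded and measurable, then*

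$$\sum_{j\le n(t)}f(X_j)\sim\int_0^1f(x)\Lambda(t,x)\,dx\qquad(t\to\infty) \tag{13}$$

*almost surely on the event that the right side tends to infinity.*

PROOF. Up to time $T_C$ the function $\Lambda(t,\cdot)$ is constant on $C$, and at that time it equals $S_C$. Thus the first $k_m$ points collected over a cell of order $m$ are its $k_m$ lowest points, and the cell becomes full at time $T_C$. Hence $\alpha(t,\cdot)=\alpha_{n(t)}$. By (11), $n(t)$ is finite for $t<\zeta$ and tends to infinity as $t\uparrow\zeta$.

Suppose that, given the first $n$ collections, the points above the current graph $\Lambda$ form a marked Poisson process of unit intensity. This holds for $n=1$. The map $(x,s)\mapsto(x,\{s-\Lambda(x)\}/\alpha_n(x))$ turns them into a marked Poisson process of intensity $\alpha_n(x)\,dx\,dt$. Its earliest point is the next one collected. This point has abscissa distributed as $\beta_n$ and mark distributed as $F_x$, and the later points again form a Poisson process. Induction proves the first assertion.

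The same argument shows that collections occur with conditional intensity $\alpha(t,x)$. The difference of the two sides of (13) is therefore a local martingale, with predictable variation $\int f^2\Lambda\le(\sup f)\int f\Lambda$. The strong law for martingales gives (13). ∎

For $C=C_m(x)$ put $G_m(x)=\lambda_m\bar Y_C/v_C$, and define $\delta_m(x)$ and $\gamma_m(x)$ by

$$T_{m+1}(x)-T_m(x)=\tau_m\{1+\delta_m(x)\}e^{|G_m(x)|^b}=\tau_m\{1+\gamma_m(x)\}. \tag{14}$$

Thus $1+\delta_m(x)=\{S_{m+1}(x)-S_m(x)\}/(s_{m+1}-s_m)$. Let $\bar M_C$ be the mean of $M$ at the $k_m$ abscissas used in $\bar Y_C$. Put $\delta_m=\max_x|\delta_m(x)|$ and $e_m=\lambda_m\max_C|\bar Y_C-\bar M_C|$, the maximum being over cells of order $m$. Note that $\gamma_m(x)\ge-\delta_m$.

**LEMMA 2.** *With probability one, $\sum\delta_m<\infty$ and $\sum e_m^2<\infty$. Moreover $S_m(x)/s_m\to1$ and $v_{C_m(x)}\to v(x)$ uniformly in $x$.*

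PROOF. The variable $2^{-m}S_C$ is a sum of $k_m$ or $k_m-1$ independent standard exponential variables. By Chernoff's bound,

$$P\{|S_C/s_m-1|>k_m^{-1/3}\}\le2\exp(-k_m^{1/3}/8)$$

for large $m$. This is summable over all cells, so only finitely many of these events occur. Since $s_{m+1}\ge2s_m$, we get $\delta_m\le3k_m^{-1/3}$ eventually. Conditioning on the unmarked points gives

$$E\sum_m e_m^2\le V\sum_m2^mk_m^{2/b-1}<\infty .$$

In the studentized case fix $\epsilon>0$. By (7) and Chebyshev's inequality, the mean of $\{Y-M(X)\}^2-\sigma^2(X)$ over the $k_m$ lowest points of a cell exceeds $\epsilon$ in absolute value with probability $O(1/k_m)$. This too is summable over all cells. Since $e_m\to0$ and $M,\sigma$ are uniformly continuous, the assertion on $v_C$ follows. ∎

From now on we work on the event of Lemma 2. The letter $K$ denotes finite positive constants, which may depend on the realization. The $v_C$ all lie between two such constants. We record four consequences.

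First, if $d(x)\ge\epsilon$ and $m$ is large, then $|\bar Y_C/v_C|$ is bounded away from zero for $C=C_m(x)$. So (5) gives, as in Lemma 2 of [12],

$$\sup\{w_m(x):m\ge0,\ d(x)\ge\epsilon\}<\infty . \tag{15}$$

Second, by (6), whenever $d(x)+2^{-m}$ is sufficiently small,

$$|G_m(x)|\le K\{\lambda_md(x)+\lambda_m2^{-m}+e_m\}. \tag{16}$$

Third, under (8) we have $|M|\ge d/K$. Since $M$ has one sign on a cell containing no root, $|\bar M_{C_m(x)}|\ge\{d(x)-2^{-m}\}/K$. As $\lambda_m2^{-m}$ is bounded,

$$\lambda_md(x)\le K\{1+|G_m(x)|\}\qquad\text{for all }m,x. \tag{17}$$

Fourth, under (9) the sequence $\varepsilon_j=\delta_j+e_j^b+k_j2^{-bj}$ is summable. By (14) and (16), for every $y>0$ there are $K$ and $j_0$ such that

$$|\gamma_j(x)|\le K(\varepsilon_j+k_j/k_m)\qquad\text{if } j_0\le j\le m\text{ and }d(x)\le y/\lambda_m . \tag{18}$$

**LEMMA 3.** *Suppose that $\sum\tau_m<\infty$, or that (9) holds and $\tau_m$ is bounded. Then the delays*

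$$W_i^\pm=\lim_{m\to\infty}\{T_m(\theta_i\pm)-t_m\}$$

*exist and are finite almost surely. The difference of two delays belonging to different roots has no atoms. Hence $W_i=\min(W_i^+,W_i^-)$ is least at a unique index $I$. Moreover $P(I=i)>0$ for every $i$.*

PROOF. We have $T_m-t_m=\sum_{j<m}\tau_j\gamma_j$. Along $\theta_i\pm$ the $\gamma_j$ are bounded by (16), and under (9) they are $O(\varepsilon_j)$. So the series converges.

Fix $r$ so large that no cell of order $r$ lies on rays of two different roots. For each cell $C$ of order $r$, list the points over $C$ by height, and let $E_C$ be the gap between the $k_r$th and the next. The $E_C$ are independent exponential variables. They are independent of the σ-field $\mathfrak G$ generated by all other gaps, abscissas and marks in these lists.

Changing $E_C$ translates all points over $C$ above the height $S_C$ and preserves their order in the list. This changes no weight. It translates $S_{C'}$ for every $C'\subsetneq C$. It leaves all other $S_{C'}$ fixed, since $S_{C'}\le S_C$ when $C'\supset C$. Thus, if $C$ lies on $\theta_i\pm$, formula (11) gives

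$$W_i^\pm=E_C/w_C+\text{a }\mathfrak G\text{-measurable variable},$$

where $w_C$ is also $\mathfrak G$-measurable. Given $\mathfrak G$, delays of different roots are therefore independent, have densities, and are unbounded above. The remaining assertions follow. ∎

Under (9) fix $\eta>1$ with $\kappa^{\eta/b}<2$. Put $D_m=1+\log^+(1/\tau_m)$.

**LEMMA 4.** *Assume (8)–(10). For every $A>0$ there is $K$ such that, if $t\le t_m+A(1+\tau_m)$ and $T_l(x)\le t<T_{l+1}(x)$ with $l\le m+A$, then*

$$\Lambda(t,x)\le Ks_m\Big(1+\frac{\lambda_md(x)}{D_m}\Big)^{-b-1},\qquad \alpha(t,x)\le Kh_m\Big(1+\frac{\lambda_md(x)}{D_m}\Big)^{-\eta}. \tag{19}$$

PROOF. By (10), $\sum_{j\le l}\tau_j\delta_j\le K(1+\tau_l)$. For large $l$, (14) therefore gives

$$t\ge T_l(x)\ge t_{l-1}-K(1+\tau_{l-1})+\tfrac12\tau_{l-1}e^{|G_{l-1}(x)|^b}.$$

Let $\Delta=1+|m-l|$, and let $Q>1$ bound all the ratios $\tau_{j+1}/\tau_j$ and their reciprocals. Dividing by $\tau_{l-1}$, we get

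$$e^{|G_{l-1}(x)|^b}\le K\Delta Q^\Delta(1+1/\tau_m).$$

Taking logarithms and using (17) yields $\lambda_ld(x)\le K\Delta D_m$. This inequality is trivial for the finitely many remaining $l$. Since $l\le m+A$, it implies

$$1+\lambda_md(x)/D_m\le K\Delta\lambda_m/\lambda_l. \tag{20}$$

The successive ratios of each of the sequences $s_l\lambda_l^{-b-1}=2^l/\lambda_l$ and $h_l\lambda_l^{-\eta}$ tend to a limit greater than one. Hence, for $l\le m+A$,

$$s_l(\Delta\lambda_m/\lambda_l)^{b+1}\le Ks_m,\qquad h_l(\Delta\lambda_m/\lambda_l)^\eta\le Kh_m .$$

Since $\Lambda(t,x)\le S_{l+1}(x)\le Ks_l$ and $\alpha(t,x)\le h_l$, (19) follows from (20). ∎

When $\tau>0$ in (10), so that $\rho\ge1$, the process has a limiting profile near each root. For integers $l$ define $t_l^*$ by $t_0^*=0$ and $t_{l+1}^*-t_l^*=\rho^l$. For $y>0$ let

$$T_l^*(y)=t_l^*+\sum_{j=-\infty}^{l-1}\rho^j(e^{\kappa^jy^b}-1).$$

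This increases strictly in both $l$ and $y$. It tends to $\infty$ as $l\to\infty$. As $l\to-\infty$ it tends to $-1/(\rho-1)$, read as $-\infty$ when $\rho=1$. For $T_l^*(y)\le u<T_{l+1}^*(y)$ put

$$\alpha^*(u,y)=(2\kappa/\rho)^le^{-\kappa^ly^b},\qquad \Lambda^*(u,y)=(2\kappa)^l+(2\kappa-1)\{u-T_l^*(y)\}\alpha^*(u,y).$$

Thus $\Lambda^*(\cdot,y)$ interpolates linearly between the points $(T_l^*(y),(2\kappa)^l)$. Define

$$\Psi_q(u)=\int_0^\infty y^q\Lambda^*(u,y)\,dy,\qquad \psi(u)=\int_0^\infty\alpha^*(u,y)\,dy .$$

Put $\omega_i^\pm=W_i^\pm/\tau$ if $\tau<\infty$, and $\omega_i^\pm=0$ if $\tau=\infty$. To a time $t$ attach the index $m$ with $t_m\le t<t_{m+1}$. A sequence of times tending to infinity has *phase* $u\in[0,1]$ if $(t-t_m)/\tau_m\to u$. Every sequence tending to infinity has a subsequence with a phase.

**LEMMA 5.** *Assume (8)–(10) with $\tau>0$. Let $U$ be a fixed interval with $\theta_i$ in its interior and no other root in its closure, and let $U^\pm$ be its parts on the two sides of $\theta_i$. With probability one, along every sequence of times with a phase $u$,*

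$$\frac{\lambda_m^{q+1}}{s_m}\sum_{j\le n(t),\,X_j\in U^\pm}|X_j-\theta_i|^q\to\frac{\Psi_q(u-\omega_i^\pm)}{\mu_i^{q+1}},\qquad q=0,1,2,3, \tag{21}$$

$$\frac{\lambda_m}{h_m}\int_{U^\pm}\alpha(t,x)\,dx\to\frac{\psi(u-\omega_i^\pm)}{\mu_i}. \tag{22}$$

*All these limits are finite and positive.*

PROOF. By (14) and (10), $\zeta=\infty$. Fix $y>0$ and let $x=\theta_i\pm y/(\mu_i\lambda_m)$. Since $\lambda_m2^{-m}\to0$, Lemma 2 and (8) give $|G_{m+j}(x)|^b\to\kappa^jy^b$ for each fixed integer $j$. We claim that for each integer $l$

$$\{T_{m+l}(x)-t_m\}/\tau_m\to\omega_i^\pm+T_l^*(y). \tag{23}$$

Clearly $(t_{m+l}-t_m)/\tau_m\to t_l^*$. Split the remaining quantity $\tau_m^{-1}\sum_{j<m+l}\tau_j\gamma_j(x)$ at $J$ and at $m-J$, where $J$ is large and fixed.

For large $m$ the cell $C_J(x)$ lies on $\theta_i\pm$. The first part is then $\{T_J(\theta_i\pm)-t_J\}/\tau_m$, which tends to $\omega_i^\pm$ when $m\to\infty$ and then $J\to\infty$.

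Since $\tau_j\le K\tau_m$ for $j\le m$, (18) bounds the middle part in absolute value by

$$K\sum_{j\ge J}\varepsilon_j+K\sum_{j<m-J}k_j/k_m ,$$

which tends to zero in the same double limit.

The last part converges term by term to $\sum_{-J\le j<l}\rho^j(e^{\kappa^jy^b}-1)$. This proves (23).

We also have $S_{m+l}(x)/s_m\to(2\kappa)^l$ and $w_{m+l}(x)/h_m\to(2\kappa/\rho)^le^{-\kappa^ly^b}$. Hence by (12)

$$\Lambda(t,x)/s_m\to\Lambda^*(u-\omega_i^\pm,y),\qquad \alpha(t,x)/h_m\to\alpha^*(u-\omega_i^\pm,y),$$

except possibly at the countably many $y$ for which some $T_l^*(y)$ equals $u-\omega_i^\pm$.

To integrate these limits, note that $\tau_j\ge(1+\tau_m)/K$ for $j\ge m$. For a sufficiently large integer $A$, all large $m$ and all $x$,

$$T_{m+A}(x)\ge t_{m+1}-K(1+\tau_m)+\tfrac12\sum_{m<j<m+A}\tau_j>t_{m+1}.$$

So (19) holds for every $x$. Also $D_m$ is bounded, and $d(x)\ge|x-\theta_i|/K$ on $U$. As $b+1>4$ and $\eta>1$, dominated convergence gives (22). It also gives (21) with the sum replaced by $\int_{U^\pm}|x-\theta_i|^q\Lambda(t,x)\,dx$, and shows that the limits are finite. They are positive because their integrands are. Finally $s_m/\lambda_m^{q+1}\ge2^m/\lambda_m\to\infty$, so (13) applies. ∎

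**LEMMA 6.** *Let $\rho=1$. Then $\psi$ is continuous and $\Psi_0'=(2\kappa-1)\psi$. The function $\psi$ is Lipschitz near every non-integer, and has right derivative $+\infty$ at every integer.*

PROOF. Here $T_l^*(y)=l+f(\kappa^{l/b}y)$, where $f(z)=\sum_{j<0}(e^{\kappa^jz^b}-1)$. The function $f$ is convex and increasing, and $f(z)\sim z^b/(\kappa-1)$ as $z\downarrow0$. Extend $f^{-1}$ by zero to the negative axis. The condition $T_l^*(y)\le u<T_{l+1}^*(y)$ reads

$$\kappa^{-1/b}f^{-1}(u-l-1)<\kappa^{l/b}y\le f^{-1}(u-l).$$

Put $R=2\kappa^{1-1/b}$ and $\Phi(z)=\int_0^ze^{-y^b}dy$. Integrating over these intervals and regrouping, we obtain

$$\psi(u)=\sum_{l<u}R^lH\{f^{-1}(u-l)\},\qquad H(z)=\Phi(z)-R^{-1}\Phi(\kappa^{-1/b}z).$$

The function $H$ is bounded and Lipschitz, with $H(0)=0$ and $H'(0)=1-1/(2\kappa)>0$. By concavity, $f^{-1}$ is Lipschitz on $[\epsilon,\infty)$ for every $\epsilon>0$. Since $R>1$, the sum is continuous, and is Lipschitz near every non-integer.

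As $u$ decreases to an integer $l$, the $l$th term is asymptotic to a positive multiple of $(u-l)^{1/b}$, while the sum of the other terms is Lipschitz. This gives the infinite right derivative. Finally $\Lambda^*(u,y)=(2\kappa-1)\int_{-\infty}^u\alpha^*(u',y)\,du'$, and Fubini's theorem gives the formula for $\Psi_0'$. ∎

We close this section with the example of [12]. There $b>3$, $k_m=\lfloor(2^mm^2)^{b/(b-2)}\rfloor$ for $m\ge1$, and $h(N)=N^c$ with $c>1-2/b$. Then $\kappa=2^{b/(b-2)}<2^b$ and

$$\tau_m\sim(2\kappa-1)m^{-2}k_m^{2-2/b-c},\qquad s_m/\lambda_m^5\sim m^{-2}k_m^{2-7/b}.$$

So $\sum\tau_m<\infty$ exactly when $c\ge2-2/b$. For smaller $c$, (9) and (10) hold with $\tau=\infty$. Condition (25) below holds exactly when $b\le7/2$.

If instead $h(N)=N^{2-2/b}(1+\log N)^{-\gamma}$, then $\tau_m$ is asymptotic to a positive multiple of $m^{\gamma-2}$. The four regimes occur for $\gamma<1$, $1\le\gamma<2$, $\gamma=2$ and $\gamma>2$.

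## 4. Main theorems

Conditions (4)–(6), and (7) for the studentized process, remain in force.

**THEOREM 1.** *If $\sum\tau_m<\infty$, then $X_n\to\theta_I$ with probability one, where the random index $I$ takes each value $1,\dots,p$ with positive probability. If $\sum\tau_m=\infty$, then with probability one every cell becomes full, so that $\{X_n\}$ is dense in $[0,1)$.*

PROOF. If $\sum\tau_m=\infty$, then $\zeta=\infty$ by (14) and Lemma 2. Every $T_C$ is finite, so every cell becomes full.

Let $t_\infty=\sum\tau_m<\infty$, and take $I$ from Lemma 3. Then $\zeta\le t_\infty+W_I$. Along a ray shrinking to another root, $\lim T_m>t_\infty+W_I$. Along a ray shrinking to a point which is not a root, the weights are bounded by (15) and $S_m\to\infty$, so $T_m\to\infty$.

Thus every ray whose limit is at distance at least $\epsilon$ from $\theta_I$ contains a cell with $T_C>\zeta$. Such a cell never becomes full. By compactness, finitely many of these cells cover $\{x:|x-\theta_I|\ge\epsilon\}$. This set therefore receives only finitely many observations. ∎

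**THEOREM 2.** *Assume (8)–(10). The following statements hold with probability one.*

(i) *If $\tau=0$, then $\nu_n(U_I)\to1$, where the random index $I$ takes each value with positive probability.*

(ii) *If $0<\tau<\infty$ and $p\ge2$, then for every $i$*

$$0<\liminf_n\nu_n(U_i)<\limsup_n\nu_n(U_i)<1 .$$

(iii) *If $\tau=\infty$, then both $\nu_n$ and $\beta_n$ converge weakly to the distribution which gives $\theta_i$ the mass*

$$\pi_i=\frac{v(\theta_i)/|M_i'|}{\sum_jv(\theta_j)/|M_j'|}. \tag{24}$$

PROOF. (i) Here $\rho=1$ and $D_m\to\infty$. Take $I$ from Lemma 3, let $i\ne I$, and put $\epsilon=(W_i-W_I)/3$. Since $\gamma_j\ge-\delta_j$ and $\sum\tau_j\delta_j<\infty$, we can choose $J$ so that

$$T_m(x)\ge t_m+W_i-\epsilon\qquad(m\ge J)$$

on the cells of order $J$ of the rays $\theta_i\pm$. These cells form a neighbourhood of $\theta_i$.

For large $t$ let $m$ be the least index with $t_m+W_i-\epsilon>t$. Lemma 4 applies on this neighbourhood. On the rest of $U_i$, (15) gives $\Lambda(t,x)\le Kt\le Km$. Hence

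$$\int_{U_i}\Lambda(t,x)\,dx\le KD_ms_m/\lambda_m .$$

Now take $x$ with $0<|x-\theta_I|\le1/\lambda_r$, on a side of $\theta_I$ whose delay is $W_I$. For every large fixed $J$ and all large $r$, (18) gives

$$T_r(x)-t_r\le T_J(\theta_I\pm)-t_J+K\sum_{j\ge J}\varepsilon_j+K\sum_{j<r}\tau_jk_j/k_r .$$

The last sum tends to zero, because $\tau_j\to0$ and $k_j$ grows geometrically. So $T_r(x)\le t_r+W_I+\epsilon$ for large $r$, uniformly in these $x$.

Choose $r=m+\lfloor D_m\rfloor$. Since $\rho=1$,

$$t_r-t_{m-1}\le K\tau_me^{D_m/2}=O(\tau_m^{1/2})\to0 .$$

By the choice of $m$, $t\ge t_{m-1}+W_I+2\epsilon$. Thus $T_r(x)\le t$ for large $t$, and $\int_{U_I}\Lambda(t,x)\,dx\ge s_r/(K\lambda_r)$. The sequence $s_m/\lambda_m$ at least doubles at each step, so

$$\int_{U_i}\Lambda(t,x)\,dx\Big/\int_{U_I}\Lambda(t,x)\,dx\le KD_m2^{-D_m}\to0 .$$

Both integrals tend to infinity, and (13) proves (i).

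(ii) Again $\rho=1$. Put

$$\Xi_j(u)=\mu_j^{-1}\{\Psi_0(u-\omega_j^+)+\Psi_0(u-\omega_j^-)\}.$$

By (21), the limit points of $\nu_n(U_i)$ are the values of $\Xi_i(u)/\sum_j\Xi_j(u)$ for $0\le u\le1$. They form a compact subset of $(0,1)$. If there were only one, then $\Xi_i$ would be a constant multiple of $\sum_{j\ne i}\Xi_j$ on $[0,1]$, and the same would hold for the derivatives.

Let $u_0\in[0,1)$ be the fractional part of $\omega_i^+$. By Lemma 6, $\Xi_i'$ has right derivative $+\infty$ at $u_0$. By Lemma 3, almost surely none of the differences $\omega_i^+-\omega_j^\pm$, $j\ne i$, is an integer. So $\sum_{j\ne i}\Xi_j'$ is Lipschitz near $u_0$, a contradiction.

(iii) All the $\omega_i^\pm$ vanish. Along a sequence with phase $u$, the factors $\Psi_0(u)$ in (21) and $\psi(u)$ in (22) are common to all roots, and they cancel on normalization. Hence $\nu_n(U)$ and $\beta_n(U)$ tend to $\mu_i^{-1}/\sum_j\mu_j^{-1}$ for every interval $U$ as in Lemma 5. Taking a countable family of such intervals shrinking to the roots proves (iii). ∎

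We now define an estimate which does not use $p$. Put $\ell_n=1/\log n$. Let $\mathcal A_n$ be the set of $x\in[0,1]$ with $\nu_n([x-\ell_n,x+\ell_n])\ge\ell_n$. In each bounded component of $\mathbb R\setminus\mathcal A_n$ longer than $4\ell_n$, take the dyadic rational with the smallest denominator. These points cut $[0,1)$ into $\hat p_n$ intervals.

In the $i$th interval, fit a straight line by least squares to all the observations made there, and let $\hat\theta_{n,i}$ be its zero. If the line is undefined or horizontal, take the midpoint of the interval.

**THEOREM 3.** *Assume (8)–(10) with $\tau=\infty$, and*

$$s_m/\lambda_m^5=2^mk_m^{1-5/b}\to0 . \tag{25}$$

*Let $M$ be bounded, with $M(x)=M_i'(x-\theta_i)+O(|x-\theta_i|^2)$ near each root. Let $\sigma$ be positive and continuous at the roots, and let the fourth central moments of $F_x$ be bounded. Then almost surely $\hat p_n=p$ for all large $n$, and $\sqrt n(\hat\theta_n-\theta)$ converges in law to a vector of independent centred normal variables with variances*

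$$\frac{\sigma^2(\theta_i)}{\pi_iM_i'^2},\qquad i=1,\dots,p,$$

*where $\pi_i$ is given by (24). The sum of these variances is $\Gamma$ for the studentized process. It is also $\Gamma$ for the original process if the $\sigma(\theta_i)$ are equal.*

PROOF. Let $m(n)$ be the least $m$ with $s_m/\lambda_m\ge n$, and put $r_n=1/\lambda_{m(n)}$. This sequence is not random. We have $nr_n^2\to\infty$, and $nr_n^4\to0$ by (25).

If the $n$th point is collected during $[t_m,t_{m+1})$, then $n\asymp s_m/\lambda_m$ by (21). So $m-m(n)$ is almost surely bounded. Fix $i$, put $\xi_j=X_j-\theta_i$, and let $\langle\cdot\rangle$ denote the average over those $j\le n$ with $X_j\in U_i$. By (21), almost surely

$$\langle\xi\rangle=o(r_n),\qquad \langle\xi^2\rangle\asymp r_n^2,\qquad \langle|\xi|^3\rangle=O(r_n^3). \tag{26}$$

The first relation holds because the two sides of the root have the same limit in (21) at every phase.

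By (26) and Markov's inequality, $\nu_n\{d>\ell_n\}=o(\ell_n)$. For large $n$, therefore, $\mathcal A_n$ contains all the roots and is contained in $\{d\le2\ell_n\}$. There are then exactly $p-1$ long components. The $i$th contains $(\theta_i+2\ell_n,\theta_{i+1}-2\ell_n)$ and is contained in $(\theta_i,\theta_{i+1})$. Its cut point is eventually the dyadic rational of smallest denominator in $(\theta_i,\theta_{i+1})$. Thus $\hat p_n=p$ eventually, and we may treat the partition as a fixed one, $U_1,\dots,U_p$.

Put $Z_j=Y_j-M(X_j)$. These are martingale differences for the filtration which reveals $X_j$ just before $Y_j$. Let

$$N_{n,i}=\frac1{\sigma(\theta_i)\sqrt n}\sum_{j\le n,\,X_j\in U_i}Z_j .$$

By Theorem 2 (iii), the conditional covariance matrix of this vector tends to $\operatorname{diag}(\pi_i)$. The fourth moment bound gives Lindeberg's condition. By the martingale central limit theorem [4, Corollary 3.1], the vector converges in law to the centred normal distribution with that covariance. Also $\sum_{X_j\in U_i}\xi_jZ_j$ has predictable variation $O(nr_n^2)$ almost surely, so $\langle\xi Z\rangle=O_P(r_n/\sqrt n)$.

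On $U_i$ write $Y_j=M_i'\xi_j+B_j+Z_j$, where $|B_j|\le K\xi_j^2$. By (26), the fitted slope $\hat M_i'$ satisfies

$$\hat M_i'-M_i'=\frac{\langle\xi(B+Z)\rangle-\langle\xi\rangle\langle B+Z\rangle}{\langle\xi^2\rangle-\langle\xi\rangle^2}=O_P\Big(r_n+\frac1{r_n\sqrt n}\Big)=o_P(1).$$

The zero of the fitted line satisfies

$$\hat\theta_{n,i}-\theta_i=\{\langle\xi\rangle(\hat M_i'-M_i')-\langle B\rangle-\langle Z\rangle\}/\hat M_i'. \tag{27}$$

The first term in braces is $o_P(r_n^2+n^{-1/2})$, and the second is $O(r_n^2)$. Since $r_n^2=o(n^{-1/2})$,

$$\sqrt n(\hat\theta_{n,i}-\theta_i)=-\frac{\sigma(\theta_i)}{\pi_iM_i'}N_{n,i}+o_P(1). \tag{28}$$

This proves the limit law. Substitution of (24) gives the sum $\Gamma$. ∎

To compare this with other designs, suppose that $F_x$ is normal with $\sigma(x)>0$, and that $g=M/\sigma$ is continuously differentiable near the roots. Put $g_i'=g'(\theta_i)=M_i'/\sigma(\theta_i)$. Choose smooth functions $0\le\chi_i\le1$ with disjoint supports, with $\chi_i=1$ near $\theta_i$. For $z\in\mathbb R^p$ let $P_{n,z}$ be the law of $n$ observations when $M$ is replaced by

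$$M(x)-\sigma(x)\sum_ig(\theta_i+z_i/\sqrt n)\chi_i(x).$$

For bounded $z$ and large $n$, the roots of this function are exactly $\theta_i+z_i/\sqrt n$. For a design and an estimate $\tilde\theta_n$ define

$$\mathcal R_{n,L}=\sup_{z\in[-L,L]^p}E_{n,z}\min\{\|\sqrt n(\tilde\theta_n-\theta)-z\|^2,\ 4pL^2\}.$$

An estimate with the wrong number of coordinates is given the loss $4pL^2$.

**THEOREM 4.** *Assume the conditions of Theorem 3 and of the preceding paragraph. Every sequence of sequential designs and estimates, possibly randomized and possibly depending on everything except $z$, satisfies*

$$\liminf_{L\to\infty}\liminf_{n\to\infty}\mathcal R_{n,L}\ge\Gamma .$$

*The studentized process with the estimate $\hat\theta_n$ satisfies $\limsup_n\mathcal R_{n,L}\le\Gamma$ for every $L$. So does the original process if the $\sigma(\theta_i)$ are equal.*

PROOF. Let $\tilde z$ be the projection of $\sqrt n(\tilde\theta_n-\theta)$ onto $[-L,L]^p$, or $0$ if the number of coordinates is wrong. The loss is at least $\|\tilde z-z\|^2$. Give the $z_i$ independent priors, obtained by rescaling to $[-L,L]$ a smooth density on $[-1,1]$ which vanishes at the ends and has finite Fisher information $J_0$.

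The factors of the likelihood which come from the design do not depend on $z$. So the Fisher information for $z_i$ is

$$\mathcal I_i(z)=g'(\theta_i+z_i/\sqrt n)^2\,E_{n,z}\Big\{\frac1n\sum_{j\le n}\chi_i(X_j)^2\Big\}.$$

Its prior mean is $g_i'^2a_{n,i}+o(1)$, where $a_{n,i}\ge0$ and $\sum_ia_{n,i}\le1$. The van Trees inequality [2] states that

$$E(\tilde z_i-z_i)^2\ge\{E\,\mathcal I_i(z)+J_0/L^2\}^{-1}.$$

Summing over $i$ and applying the Cauchy–Schwarz inequality, we obtain

$$\liminf_n\mathcal R_{n,L}\ge\frac{(\sum_i1/|g_i'|)^2}{1+J_0L^{-2}\sum_i1/g_i'^2}.$$

The right side tends to $\Gamma$ as $L\to\infty$.

For the random observation process let $z_n\to z$. Under $P_{n,0}$, the sum $n^{-1/2}\sum_j\chi_i(X_j)Z_j/\sigma(X_j)$ differs from $N_{n,i}$ by a martingale whose predictable variation tends to zero, by Theorem 2 (iii). Consequently

$$\log\frac{dP_{n,z_n}}{dP_{n,0}}=-\sum_iz_ig_i'N_{n,i}-\frac12\sum_iz_i^2g_i'^2\pi_i+o_P(1).$$

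The two sequences of laws are thus contiguous. By (28), the limiting covariance of this log likelihood ratio with $\sqrt n(\hat\theta_{n,i}-\theta_i)$ is $z_i$. Le Cam's third lemma [11, Example 6.7] shows that, under $P_{n,z_n}$, the vector $\sqrt n(\hat\theta_n-\theta)-z_n$ has the limit law of Theorem 3. The loss is bounded and continuous, and $[-L,L]^p$ is compact. Hence $\limsup_n\mathcal R_{n,L}\le\Gamma$. ∎

*Remark 1.* The bound $b\le7/2$ in Yamazoe's example is exact for the estimate $\hat\theta_n$. Suppose that $M''(\theta_i)$ exists and is not zero, and replace (25) by $s_m/\lambda_m^5\to\infty$. Then (26) gives $\langle B\rangle\sim\frac12M''(\theta_i)\langle\xi^2\rangle$. This term dominates in (27), and $\sqrt n|\hat\theta_{n,i}-\theta_i|\to\infty$ in probability.

*Remark 2.* In case (ii) of Theorem 2 we have $\Psi_0(u+1)=R\Psi_0(u)$, with $R=2\kappa^{1-1/b}$. By (21), the vector of shares asymptotically follows a random closed curve, and each circuit multiplies the sample size by a factor tending to $R$.

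*Remark 3.* Theorem 1 covers roots with zero slope, irregular sequences $k_m$ and $\tau_m$, and the boundary case $\kappa=2^b$. When $\sum\tau_m=\infty$, the shares in those cases are not determined here.
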